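\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\xn}{x^{\natural}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Null}{null}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries Compressive Sensing over a Union of Convex Sets:\\ the Law of the Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
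We study recovery from Gaussian measurements when the signal is known to lie in a union of convex sets. Recovery succeeds when the null space misses a union of $L$ convex cones. Zhang, Abdi and Fekri bounded the failure probability by the smaller of a descent-cone bound and a union bound. We replace this bound by a two-sided approximation. The number of measurements needed is approximately distributed as $\max_i(\delta_i+G_i)$, where $\delta_i$ is the statistical dimension of the $i$-th cone and $G$ is a Gaussian vector with an explicit covariance. With $\delta=\max_i\delta_i$, the Wasserstein error is $o(\sqrt{\delta\log 2L})$ for every family with $\log 2L=o(\delta)$, in any ambient dimension. We then show that the $\ell_1$ objective lowers the cost of the union. If the descent cone has statistical dimension $\delta_{\cT}$, then $\delta+2\sqrt{(1-\delta^2/\delta_{\cT}^2+o(1))\,\delta\log L}$ measurements suffice as $L\to\infty$ in this range. The constant is attained by $\ell_1$ recovery problems for every ratio $\delta/\delta_{\cT}\in(0,1)$.
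\end{abstract}

\section{Introduction}
Compressive sensing recovers a sparse vector $\xn\in\R^N$ from $A\xn$, where $A\in\R^{M\times N}$, by minimizing the $\ell_1$ norm. If $\xn$ is known to belong to one of the convex sets $\cC_1,\dots,\cC_L$, the program becomes
\begin{equation}\label{eq:prog}
\min_x\ \|x\|_1\quad\text{s.t.}\quad Ax=A\xn,\qquad x\in\bigcup_{i=1}^L\cC_i .
\end{equation}
Zhang, Abdi and Fekri \cite{ZAF} studied this model for Gaussian $A$. Their main theorem bounds the failure probability by $\min\{\mathcal P_1,\mathcal P_2\}$. The bound on $\mathcal P_1$ uses only the descent cone of the $\ell_1$ norm. The bound on $\mathcal P_2$ uses only the prior, and adds up one Gordon-type term for each pair of sets.

Two things are lost in this estimate. The sum ignores that all the sets are measured by the same matrix, and the minimum ignores that the objective and the prior act together. We quantify both effects.

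\subsection{Relation with other work}
\paragraph{One convex cone}
Gordon's theorem \cite{Gordon,CRPW} bounds the probability that a random subspace meets a cone. For a convex cone the transition occurs at the statistical dimension \cite{ALMT}. It has Bennett-type tails \cite{MT} and a Gaussian profile \cite{GNP}. Recent work gives further limit theorems \cite{Kab}, log-concavity of the conic intrinsic volumes \cite{FW}, and extremal properties of circular cones \cite{Circ}. These results describe the threshold of each cone separately. They do not determine the joint law of several thresholds under one matrix, which depends on the relative position of the cones. The closest predecessor of our main theorem is the one-cone limit theorem of Goldstein, Nourdin and Peccati \cite{GNP}.

\paragraph{Unions}
Unions of subspaces \cite{BCDH} and families of convex sets \cite{BMR,ZAF} are usually handled by a union bound. Consider $L$ cones of statistical dimension $\delta$, with $1\ll\log L\ll\delta$. Adding up Gordon-type terms as in \cite{ZAF} requires $\delta+(2\sqrt2+o(1))\sqrt{\delta\log L}$ measurements. The tail bound of McCoy and Tropp \cite{MT} lowers $2\sqrt2$ to $2$. No argument that uses only the individual failure probabilities can improve on $2$ in general (Remark~\ref{rem:union}).

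\paragraph{Spin glasses and message passing}
Our proof uses several known ideas. Chatterjee \cite{Chat} wrote variances as integrals of the overlap between systems with correlated disorder, and Chen, Dey and Panchenko \cite{CDP} derived a central limit theorem from the concentration of that overlap. We compute overlaps by approximate message passing \cite{DMM,BM,BMN}, using Bolthausen's conditioning \cite{Bolt} in a finite-sample form close to that of Li and Wei \cite{LW}. Maxima are compared by the interpolation method of \cite{NPV,CCK}.

\subsection{Our contribution}
\paragraph{The law of the threshold}
Theorem~\ref{thm:main} approximates the number of measurements needed for a union of convex cones by the maximum of an explicit Gaussian vector. It gives matching necessary and sufficient conditions for each individual family. Under a variance condition, it identifies the success probability studied in \cite{ZAF} with a Gaussian orthant probability, up to a vanishing error.

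\paragraph{The joint effect of the objective and the prior}
Theorem~\ref{thm:T} shows that cones inside a common descent cone $\cT$ cannot have thresholds that are both independent and of maximal variance. The constant $2$ above drops to $2\sqrt{1-\delta^2/\delta_\cT^2}$, and Example~\ref{ex} shows that this is optimal. Both theorems require $\log L$ to be at most a small multiple of $\delta$. Theorem~\ref{thm:all} gives a cruder bound for every $L$.

\section{System Model}
Let $\xn\in\bigcup_i\cC_i$ be $K$-sparse. The rows of the measurement matrix are taken from an i.i.d.\ sequence of $N(0,I_N)$ vectors, and $A_M$ consists of the first $M$ of them. We write $|\cdot|$ for the Euclidean norm and $\operatorname{cone}(S)=\{0\}\cup\{tx:t>0,\ x\in S\}$. Put
\begin{gather*}
\cT=\operatorname{cone}\{x-\xn:\|x\|_1\le\|\xn\|_1\},\qquad
\widetilde\cC_{ij}=\operatorname{cone}(\cC_i-\cC_j),\\
\cD_i=\operatorname{cone}\{x-\xn:x\in\cC_i,\ \|x\|_1\le\|\xn\|_1\}.
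\end{gather*}
The signal is the unique solution of \eqref{eq:prog} if and only if $\Null(A_M)\cap\bigcup_i\cD_i=\{0\}$. The theorem in \cite{ZAF} concerns the sufficient condition
\[
\cE=\Big\{\Null(A_M)\cap\bigcup_{i,j}(\cT\cap\widetilde\cC_{ij})=\{0\}\Big\}.
\]
Both events say that the null space misses finitely many convex subcones of $\cT$. We may take these cones to be closed.

\begin{lemma}
For a convex cone $\cK\ni0$, almost surely $\Null(A_M)\cap\cK=\{0\}$ if and only if $\Null(A_M)\cap\overline\cK=\{0\}$.
\end{lemma}
\begin{proof}
Work in the span of $\cK$, and assume that $\cK$ is not a subspace. Let $F$ be the lineality space of $\overline\cK$, and let $e\in\operatorname{int}\cK$. If $\dim F>M$, the null space almost surely meets $e+F\subset\operatorname{int}\cK$. Otherwise it almost surely meets $F$ only at $0$. Choose a linear functional $f$ that vanishes on $F$ and is positive on $\overline\cK\setminus F$. For $s>0$, the map $B_sx=x+sf(x)e$ fixes $F$ and sends $\overline\cK\setminus F$ into $\operatorname{int}\cK$. Hence
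\[
\Pr(\Null(A_M)\cap\cK\ne\{0\})\ge\Pr(\Null(A_MB_s)\cap\overline\cK\ne\{0\}).
\]
As $s\to0$, the law of $A_MB_s$ tends to that of $A_M$ in total variation.
\end{proof}

From now on, $\cK_1,\dots,\cK_L$ are arbitrary nonzero closed convex cones in $\R^N$, and $L$ counts cones. For the event $\cE$ there is at most one cone for each ordered pair of sets. Define
\[
\tau(\cK)=\min\{M\ge0:\Null(A_M)\cap\cK=\{0\}\},\qquad \tau_i=\tau(\cK_i),\qquad \tau=\max_i\tau_i .
\]
The success probability with $M$ measurements is exactly $\Pr(\tau\le M)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Statistical Property}
Let $g$ be a standard Gaussian vector. For $p\in[-1,1]$, let $g_p=pg+\sqrt{1-p^2}\,g^*$, where $g^*$ is an independent copy of $g$. We use the standard identity
\begin{equation}\label{eq:interp}
\frac{d}{dp}\E f(g)\varphi(g_p)=\E\ip{\nabla f(g)}{\nabla\varphi(g_p)},\qquad |p|<1,
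\end{equation}
valid for locally Lipschitz $f,\varphi$ with square-integrable gradients.

\begin{definition}[\cite{ALMT}]
Let $\Pi_\cK$ be the Euclidean projection onto $\cK$. The statistical dimension of $\cK$ is $\delta(\cK)=\E|\Pi_\cK g|^2$. We write $\Pi_i=\Pi_{\cK_i}$, $\delta_i=\delta(\cK_i)$, $\delta=\max_i\delta_i$ and $\pi_i=\Pi_i/\sqrt{\delta_i}$.
\end{definition}
The Gaussian width $\omega(\cK)=\E\max\{\ip gx:x\in\cK,|x|=1\}$ used in \cite{ZAF} satisfies $\omega(\cK)^2\le\delta(\cK)\le\omega(\cK)^2+1$ \cite[Prop.~10.2]{ALMT}.

\begin{definition}
The threshold covariance of the family is
\begin{equation}\label{eq:Sigma}
\Sigma_{ij}=\max_{|p|\le1}\Big\{\Cov\big(|\Pi_ig|^2,|\Pi_jg_p|^2\big)-2\sqrt{\delta_i\delta_j}\,p^2\Big\}.
\end{equation}
We also put $c_{ij}(p)=\E\ip{\pi_i(g)}{\pi_j(g_p)}$.
\end{definition}

\begin{lemma}\label{lem:Sigma}
The function $c_{ij}$ is a $1$-Lipschitz map of $[-1,1]$ into itself. For $\theta\in[0,1)$, let $R_{ij}(\theta)$ be the unique solution of $R=c_{ij}(\theta R)$. Then
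\begin{equation}\label{eq:Sigma2}
\frac{\Sigma_{ij}}{\sqrt{\delta_i\delta_j}}=\max_{|p|\le1}\Big\{4\int_0^pc_{ij}-2p^2\Big\}=2\int_0^1R_{ij}(\theta)^2\,d\theta .
\end{equation}
The matrix $\Sigma$ is positive semidefinite. For $i=j$ the maximum is attained at $p=1$.
\end{lemma}
\begin{proof}
Cauchy--Schwarz gives $|c_{ij}|\le1$. The Jacobian $J_i$ of $\Pi_i$ is almost everywhere symmetric with spectrum in $[0,1]$. Thus $\E\tr J_i^2\le\E\tr J_i=\E\ip g{\Pi_ig}=\delta_i$. By \eqref{eq:interp},
\[
|c_{ij}'(p)|=|\E\tr J_i(g)J_j(g_p)|/\sqrt{\delta_i\delta_j}\le1 .
\]
Since $\nabla|\Pi_i|^2=2\Pi_i$, the first equality in \eqref{eq:Sigma2} also follows from \eqref{eq:interp}.

Let $\Lambda(\theta)=\max_{|p|\le1}\{4\int_0^pc_{ij}-2p^2/\theta\}$. For $0<\theta<1$ the expression in braces is strictly concave, with critical point $p=\theta R_{ij}(\theta)$. The envelope theorem gives $\Lambda'=2R_{ij}^2$. Also $\Lambda(0+)=0$ and $\Lambda$ is continuous at $1$, which proves the second equality. At $\theta=1$ the expression is still concave, and $p=1$ is critical when $i=j$ because $c_{ii}(1)=1$.

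Finally, $R(\theta)$ is the limit of the iteration $Q_{ij}\mapsto c_{ij}(\theta Q_{ij})$ started at $Q=0$. Suppose $Q\succeq0$ has diagonal at most $1$. Take centered jointly Gaussian vectors $z_i$ with $\E z_iz_j^\top=\theta Q_{ij}I$, and add independent noise to each to obtain standard Gaussian vectors $g_i$. The next iterate is the Gram matrix of the random vectors $\E[\pi_i(g_i)\mid z_i]$. So $R(\theta)\succeq0$, and $\Sigma\succeq0$ by the Schur product theorem.
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C>0$ with the following property. Let $\max\{2,\log(L\delta)\}\le\ell\le c_0\delta$, let $G\sim N(0,\Sigma)$, and put
\[
Z=\max_{i\le L}(\delta_i+G_i),\qquad \Delta=\sqrt{\delta\ell}\,(\ell/\delta)^{1/100}.
\]
\begin{enumerate}
\item[(i)] For every $1$-Lipschitz $\varphi:\R\to\R$, we have $|\E\varphi(\tau)-\E\varphi(Z)|\le C\Delta$.
\item[(ii)] For $2\le p\le\ell$, we have $\Pr\big(|\tau-\E Z|>C\sqrt{p\delta}+C\Delta\big)\le e^{-p}$.
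\item[(iii)] If $\Sigma_{ii}\ge\sigma^2\delta$ for all $i$, with $\sigma>0$, then for every $M$,
\[
\big|\Pr(\tau\le M)-\Pr(\delta_i+G_i\le M\text{ for all }i)\big|\le C\sqrt{\ell/\sigma}\,(\ell/\delta)^{1/200}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:err}
Take $\ell=\log(L\delta)$ and let $\delta\to\infty$. If $\log L\le\delta^{1/200}$, then $\Delta=o(\sqrt\delta)$, and the error in (iii) tends to zero for fixed $\sigma$. If $L\ge\delta$, then $\ell\le2\log L$. Hence $\Delta=o(\sqrt{\delta\log2L})$ whenever $\log L=o(\delta)$. No bound depends on $N$. We have not optimized the exponents.
\end{remark}

\begin{remark}
The diagonal entry $\Sigma_{ii}=\Var|\Pi_ig|^2-2\delta_i$ is the variance of the intrinsic volumes of $\cK_i$ \cite[Prop.~4.4]{MT}. So the case $L=1$ agrees with the known Gaussian profile \cite{GNP}. The off-diagonal entries and the joint approximation are the new content.
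\end{remark}

\section{Interaction with the Descent Cone}
Now suppose that all the $\cK_i$ lie in one closed convex cone $\cT$, as they do for \eqref{eq:prog}. Write $\delta_\cT=\delta(\cT)$.

\begin{theorem}\label{thm:T}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\E Z\le\delta+2\sqrt{\big(1-\delta^2/\delta_\cT^2\big)\,\delta\log L}+C\Delta .
\]
Consequently, for $2\le p\le\ell$, we have $\Pr(\tau\le M)\ge1-e^{-p}$ whenever
\[
M\ge\delta+2\sqrt{\big(1-\delta^2/\delta_\cT^2\big)\,\delta\log L}+C\sqrt{p\delta}+C\Delta .
\]
\end{theorem}

Thus $\cT$ lowers the cost of the union even when $M$ is well below $\delta_\cT$, where the bound on $\mathcal P_1$ gives nothing. The next example shows that the factor $1-\delta^2/\delta_\cT^2$ cannot be improved.

\begin{example}\label{ex}
Fix $q\in(0,1)$. Let $K$, $N/K$ and $L$ tend to infinity, with $\log L=o(K)$. Let $\xn$ have support $S$ of size $K$, and put $e_0=-\operatorname{sign}(\xn)/\sqrt K$. Then
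\[
\cT=\{v:\|v_{S^c}\|_1\le\sqrt K\ip{e_0}v\}.
\]
Choose unit vectors $e_1,\dots,e_L\in\R^S\cap e_0^\perp$ with $\max_{i\ne j}|\ip{e_i}{e_j}|=o(1)$. Independent uniform vectors have this property with high probability. Put $a_i=\sqrt q\,e_0+\sqrt{1-q}\,e_i$ and
\[
\cK_i=\{ta_i+w:\ w\in\R^{S^c},\ \|w\|_1\le t\sqrt{qK}\}\subset\cT,\qquad \cC_i=\xn+\cK_i .
\]
Then $\cD_i=\cK_i$, so $\tau$ is exactly the number of measurements at which \eqref{eq:prog} starts to succeed. We claim that $\delta/\delta_\cT\to q$ and that, in probability,
\begin{equation}\label{eq:sharp}
\tau=\delta+(2+o(1))\sqrt{(1-q^2)\,\delta\log L}.
\end{equation}

Let $b^2\in\{qK,K\}$ and $\lambda=\sqrt{2\log(N/K)}$. Let $d$ be the statistical dimension of $\{(t,w)\in\R\times\R^{N-K}:\|w\|_1\le bt\}$, and let $(t,w)$ be the projection of a standard Gaussian vector $(g_0,g')$ onto this cone. Put $z_j=(|g_j'|-\lambda)_+$, so that $\E|z|^2\le2K$. We have
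\[
|(t,w)|^2=g_0t+\ip{g'}w\le b\lambda t+(|g_0|+|z|)\,|(t,w)| .
\]
Hence $d\le b\lambda\,\E t+C\sqrt{Kd}$, while $\E t\le\sqrt d$.

For a lower bound, test against $(1,w')$, where $w'$ equals $(b/k)\operatorname{sign}(g'_j)$ on the $k=\lceil K\lambda\rceil$ coordinates with the largest $|g'_j|$, and is zero elsewhere. Here $|w'|\to0$, and the $k$-th largest $|g_j'|$ is $(1+o(1))\lambda$ in probability. So $d\ge(1-o(1))b^2\lambda^2$. It follows that $d\sim b^2\lambda^2$ and $\E t\sim\sqrt d$.

Each $\cK_i$ is congruent to this cone with $b^2=qK$. The cone $\cT$ is congruent to the product of $\R^{K-1}$ and the cone with $b^2=K$. Therefore $\delta_i=\delta\sim qK\lambda^2$, $\delta_\cT\sim K\lambda^2$, and $\E|\pi_i(g)-a_i|^2\to0$. So $c_{ij}(p)=\ip{a_i}{a_j}+o(1)$ uniformly, and \eqref{eq:Sigma2} gives
\[
\Sigma_{ij}=2\delta\big(\ip{a_i}{a_j}^2+o(1)\big),\qquad \E(G_i-G_j)^2=4\delta(1-q^2+o(1))\quad(i\ne j).
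\]
Sudakov--Fernique comparison with independent variables yields $\E\max_iG_i\sim2\sqrt{(1-q^2)\delta\log L}$. Theorem~\ref{thm:main}(ii), with $p\to\infty$ slowly, and Remark~\ref{rem:err} now give \eqref{eq:sharp}.
\end{example}

\begin{remark}\label{rem:union}
Replace $a_i$ by $e_i$ in the definition of $\cK_i$. The cones no longer lie in $\cT$, but each has the same individual failure probability as before. The same computation gives the threshold $\delta+(2+o(1))\sqrt{\delta\log L}$. So Theorem~\ref{thm:T} cannot be obtained from a union bound, even one with exact terms.
\end{remark}

For larger $L$ the descent cone still gives a discount, which we do not claim is optimal. Let $\mu_M$ be the expected length of a standard Gaussian vector in $\R^M$.

\begin{theorem}\label{thm:all}
Let $L\ge1$ be arbitrary, and put $w=\sqrt\delta+\sqrt{2(1-\delta/\delta_\cT)\log2L}+5$. If $\mu_M\ge w$, then $\Pr(\tau>M)\le\exp(-(\mu_M-w)^2/2)$.
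\end{theorem}

\section{Conclusion}
For subexponentially many convex cones, the number of Gaussian measurements is determined to second order by the statistical dimensions and the pairwise quantities \eqref{eq:Sigma}. Inside a descent cone, the worst-case second-order term is $2\sqrt{(1-\delta^2/\delta_\cT^2)\delta\log L}$. We have not determined the optimal error in Theorem~\ref{thm:main}, or the optimal form of Theorem~\ref{thm:T} when $\log L$ is comparable to $\delta$.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:A}
For a random variable, $\|\cdot\|_p$ is the $L^p$ norm, with $p\ge2$. We use the following known facts about a closed convex cone $\cK$ with projection $\Pi$.
\begin{enumerate}
\item[(F1)] The vector $\Pi v$ is characterized by $\Pi v\in\cK$, $v-\Pi v\in\cK^\circ$ and $\Pi v\perp v-\Pi v$. The function $|\Pi v|^2/2$ is convex with gradient $\Pi v$, and $|\Pi v-\Pi v'|^2\le\ip{\Pi v-\Pi v'}{v-v'}$.
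\item[(F2)] For locally Lipschitz $f$, we have $\|f(g)-\E f(g)\|_p\le C\sqrt p\,\||\nabla f(g)|\|_p$ \cite{Pisier}. In particular, $\||\Pi g|^2-\delta(\cK)\|_p\le C(\sqrt{p\delta(\cK)}+p)$.
\item[(F3)] Let $V_\cK$ be the intrinsic volume random variable of $\cK$, whose mean is $\delta(\cK)$. The Crofton formula and the interlacing inequalities \cite[Sec.~5]{ALMT} give $\Pr(V_\cK>M)\le\Pr(\tau(\cK)>M)\le\Pr(V_\cK\ge M)$. With \cite[Cor.~4.10]{MT}, this yields
\[
\delta(\cK)\le\E\tau(\cK)\le\delta(\cK)+1,\qquad\|\tau(\cK)-\delta(\cK)\|_p\le C(\sqrt{p\delta(\cK)}+p).
\]
\item[(F4)] Let $h\in\R^N$ and $A\in\R^{m\times N}$ be independent and standard Gaussian, and let $r,s>0$. For $\cK\neq\{0\}$, Gordon's min--max inequality \cite{Gordon}, applied conditionally on $h$, gives
\[
\E\min_{|y|=r}\ \max_{x\in\cK,|x|=1}\ip{sh+A^\top y}x\ge\sqrt{s^2+r^2}\,\omega(\cK)-r\sqrt m .
\]
\end{enumerate}

Put $\varepsilon=(\ell/\delta)^{1/40}$, which is as small as we wish by the choice of $c_0$. Let $m=\lfloor(1-2\varepsilon)\delta\rfloor$ and $\mathcal I=\{i:\delta_i\ge(1-\varepsilon)\delta\}$. For $i\in\mathcal I$, set
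\[
\gamma_i=m/\delta_i,\qquad s_i=\sqrt{1-\gamma_i},\qquad r_i=\sqrt{\gamma_i}+\varepsilon^2 .
\]
Then $\varepsilon\le s_i^2\le3\varepsilon$. Let $A=A_m$, let $h\sim N(0,I_N)$ be independent of all the rows, and write $\xi=(h,A)$. Our proxy for $\tau_i-m$ is
\begin{equation}\label{eq:f}
f_i(\xi)=s_i^{-2}\min_{|y|\le r_i}|\Pi_i(s_ih+A^\top y)|^2 .
\end{equation}
This function is locally Lipschitz. Given a minimizer $y$, put $X=s_i^{-2}\pi_i(s_ih+A^\top y)$. Wherever $f_i$ is differentiable, its gradient is that of the objective with $y$ held fixed:
\begin{equation}\label{eq:grad}
\nabla_hf_i=2\sqrt{\delta_i}\,s_iX,\qquad\nabla_Af_i=2\sqrt{\delta_i}\,yX^\top .
\end{equation}
Comparison with $y=0$ gives
\begin{equation}\label{eq:crude}
0\le f_i\le|\Pi_ih|^2,\qquad|\nabla f_i|^2\le C\varepsilon^{-1}|\Pi_ih|^2 .
\end{equation}

For $p\ge\ell$, a maximum over at most $L^2$ variables costs only a factor $L^{2/p}\le e^2$ in $L^p$. Call an event \emph{negligible} if its probability is at most $Ce^{-\ell/(2\varepsilon)}$. For a negligible event $\mathcal B$, H\"older's inequality gives
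\begin{equation}\label{eq:negl}
\|Y\|_{2\ell}\le C\delta/\varepsilon\quad\Longrightarrow\quad\|Y1_{\mathcal B}\|_\ell\le C\delta\varepsilon^{-1}e^{-1/(4\varepsilon)}\le\delta\varepsilon^{40}=\ell .
\end{equation}
The main input to the proof is Lemma~\ref{lem:overlap}, which is stated and proved afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step I.} We show that
\begin{equation}\label{eq:link}
\Big\|\max_{i\in\mathcal I}|\tau_i-m-f_i|\Big\|_\ell+\Big\|\tau-\max_{i\in\mathcal I}\tau_i\Big\|_\ell+\Big\|Z-\max_{i\in\mathcal I}(\delta_i+G_i)\Big\|_\ell\le C\sqrt{\varepsilon\delta\ell}.
\end{equation}
Apply (F3) with $p=c\varepsilon^2\delta$, and recall that $\Sigma_{ii}\le2\delta$. Outside a negligible event, $|\tau_i-\delta_i|$ and $|G_i|$ are below $\varepsilon\delta/2$ for all $i\le L$. In that case both maxima are attained in $\mathcal I$, and $\tau_i>m$ for $i\in\mathcal I$. By \eqref{eq:negl}, this bounds the last two terms.

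For $i\in\mathcal I$, let $\cN_i=\cK_i\cap\Null(A)$. The threshold of $\cN_i$ with respect to the remaining rows is $(\tau_i-m)_+$. By (F3), $\delta(\cN_i)\le\E[(\tau_i-m)_+\mid A]$, and hence $\|\delta(\cN_i)\|_\ell\le C\varepsilon\delta$. Applying (F2) and (F3) to $\cN_i$ conditionally on $A$, we obtain
\[
\big\|(\tau_i-m)_+-|\Pi_{\cN_i}h|^2\big\|_\ell\le C\sqrt{\varepsilon\delta\ell}.
\]
By Lemma~\ref{lem:overlap}, outside a negligible event every minimizer in \eqref{eq:f} has $|y|<r_i$. Stationarity then shows that $x=\Pi_i(s_ih+A^\top y)$ satisfies $Ax=0$. Moreover, $s_ih-x$ lies in $\cK_i^\circ+\operatorname{range}(A^\top)\subset\cN_i^\circ$ and is orthogonal to $x$. So $x=\Pi_{\cN_i}(s_ih)$ and $f_i=|\Pi_{\cN_i}h|^2$. Together with \eqref{eq:crude} and \eqref{eq:negl}, this proves \eqref{eq:link}. By (F3) we also get
\begin{equation}\label{eq:mean}
\max_{i\in\mathcal I}|m+\E f_i-\delta_i|\le C\sqrt{\varepsilon\delta\ell}.
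\end{equation}

\textbf{Step II.} We compare $F=(f_i-\E f_i)_{i\in\mathcal I}$ with $(G_i)_{i\in\mathcal I}$, taking $G$ independent of $\xi$. Let $\xi_t=t\xi+\sqrt{1-t^2}\,\xi^*$, where $\xi^*=(h^*,A^*)$ is a further independent copy. Put
\[
D_{ij}(t)=\ip{\nabla f_i(\xi)}{\nabla f_j(\xi_t)}-4\sqrt{\delta_i\delta_j}\,tR_{ij}(t^2)^2 .
\]
By \eqref{eq:Sigma2}, the subtracted term integrates over $[0,1]$ to $\Sigma_{ij}$. By \eqref{eq:grad}, in the notation of Lemma~\ref{lem:overlap}, the inner product equals
\[
4\sqrt{\delta_i\delta_j}\,\ip{X_1}{X_2}\big(\ip{y_1}{y_2}+s_is_j\big).
\]
For each fixed $t$, that lemma gives $\max_{i,j}|D_{ij}(t)|\le C\delta\min\{1,\varepsilon/(1-t)\}$ outside a negligible event. Using \eqref{eq:crude} and \eqref{eq:negl} on that event, we get
\begin{equation}\label{eq:D}
\int_0^1\E\max_{i,j\in\mathcal I}|D_{ij}(t)|\,dt\le C\delta\varepsilon\log(1/\varepsilon).
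\end{equation}

Let $\varphi$ be $1$-Lipschitz and let $w>0$. Choose a smooth $\varphi_w$ with $|\varphi_w-\varphi|\le w$, $|\varphi_w'|\le1$ and $|\varphi_w''|\le C/w$. Define
\[
\Psi(z)=\varphi_w\Big(\frac w\ell\log\sum_{i\in\mathcal I}e^{\ell(\delta_i+z_i)/w}\Big).
\]
Then $|\Psi(z)-\varphi(\max_{i\in\mathcal I}(\delta_i+z_i))|\le2w$ and $\sum_{i,j}|\partial_{ij}\Psi|\le C\ell/w$. Let $Y_u=\sqrt uF+\sqrt{1-u}\,G$. Apply \eqref{eq:interp} to $\E[F_j\,\partial_j\Psi(Y_u)]$, and Gaussian integration by parts to $\E[G_j\,\partial_j\Psi(Y_u)]$. This gives
\[
\frac d{du}\E\Psi(Y_u)=\frac12\sum_{i,j\in\mathcal I}\int_0^1\E\big[\partial_{ij}\Psi(Y_u)D_{ij}(t)\big]\,dt .
\]
With \eqref{eq:link}, \eqref{eq:mean} and \eqref{eq:D}, it follows that
\[
|\E\varphi(\tau)-\E\varphi(Z)|\le C\sqrt{\varepsilon\delta\ell}+4w+C\ell\delta\varepsilon\log(1/\varepsilon)/w .
\]
Take $w=\sqrt{\ell\delta\varepsilon\log(1/\varepsilon)}$. Since $\Delta=\varepsilon^{2/5}\sqrt{\delta\ell}$, this proves (i).

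\textbf{Step III.} We deduce (ii) and (iii). By \eqref{eq:grad} and Lemma~\ref{lem:overlap}, $\max_i|\nabla f_i|^2\le C\delta$ outside a negligible event. By \eqref{eq:crude} and \eqref{eq:negl}, the same bound holds in $L^\ell$. So (F2) gives $\|\max_if_i-\E\max_if_i\|_p\le C\sqrt{p\delta}$ for $2\le p\le\ell$. With \eqref{eq:link} and (i), we get $\|\tau-\E Z\|_p\le C\sqrt{p\delta}+C\Delta$. Markov's inequality gives (ii).

Under the hypothesis of (iii), Nazarov's inequality \cite{Naz} states that
\[
\Pr(z<Z\le z+w)\le\frac{w(\sqrt{2\log L}+2)}{\sigma\sqrt\delta}\qquad(z\in\R,\ w>0).
\]
Approximate $1_{(-\infty,M]}$ from above and below by $1/w$-Lipschitz functions. By (i), the error in (iii) is at most $C\Delta/w+Cw\sqrt\ell/(\sigma\sqrt\delta)$. Optimizing over $w$ proves (iii).
\end{proof}

\begin{lemma}\label{lem:overlap}
Fix $i,j\in\mathcal I$ and $t\in[0,1)$. With probability at least $1-e^{-\ell/\varepsilon}$, the following holds for all minimizers $y_1$ of the problem defining $f_i(\xi)$ and $y_2$ of the problem defining $f_j(\xi_t)$, with their associated vectors $X_1,X_2$. We have $|y_1|<r_i$, $|y_2|<r_j$, $|X_1|,|X_2|\le2$, and
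\[
|\ip{X_1}{X_2}-R_{ij}(t^2)|+|\ip{y_1}{y_2}-tR_{ij}(t^2)|\le C\min\{1,\varepsilon/(1-t)\}.
\]
\end{lemma}

Its proof needs two auxiliary lemmas. The first is a form of Gaussian conditioning \cite{Bolt,LW}. Let $W$ be a standard Gaussian $2m\times N$ matrix. We make $k$ left queries and $k$ right queries in a fixed order, where $k\le\min\{2m,N\}$. At any time, the columns of $U$ and $V$ are the earlier left and right queries.
\begin{itemize}
\item A left query is a unit vector $u\in\R^{2m}$ orthogonal to $U$. Its answer is $(I-VV^\top)W^\top u+V\zeta$.
\item A right query is a unit vector $v\in\R^N$ orthogonal to $V$. Its answer is $(I-UU^\top)Wv+U\zeta$.
\end{itemize}
Each $\zeta$ is a fresh standard Gaussian vector of the appropriate length. A query may depend measurably on earlier answers and on side information independent of $W$.

\begin{lemma}\label{lem:query}
Let $H\in\R^{N\times k}$ and $B\in\R^{2m\times k}$ collect the answers to the left and right queries. They are standard Gaussian and independent of the side information. There is a standard Gaussian $k\times k$ matrix $\Omega$ such that, at the end,
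\begin{equation}\label{eq:query}
WV=B+UH^\top V-U\Omega,\qquad W^\top U=H+VB^\top U-V\Omega^\top .
\end{equation}
\end{lemma}
\begin{proof}
By induction, given the past, $(I-UU^\top)W(I-VV^\top)$ is a standard Gaussian map between the two orthogonal complements. A query reveals one row or column of this map and leaves the rest independent. The term containing $\zeta$ supplies the missing coordinates. So each answer is standard Gaussian given the past.

Consider the $a$-th left query $u_a$ and the $b$-th right query $v_b$. If $u_a$ came first, then $(H^\top V)_{ab}=u_a^\top Wv_b$, and $(U^\top B)_{ab}$ is a coordinate of some $\zeta$. Otherwise the roles are reversed. Call this coordinate $\Omega_{ab}$. Different pairs use different coordinates, and
\[
U^\top B+H^\top V=U^\top WV+\Omega .
\]
Also $(I-UU^\top)(B-WV)=0$ and $(I-VV^\top)(H-W^\top U)=0$. These three identities give \eqref{eq:query}.
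\end{proof}

Put $n=\lceil\varepsilon^{-2}\rceil$, $k=2(n+1)$ and $\eta=\varepsilon^9$. Note that $k\le m\le N$.

\begin{lemma}\label{lem:unif}
Fix $i,j\in\mathcal I$, and let $\widetilde H$ be a standard Gaussian $N\times(k+2)$ matrix. With probability at least $1-e^{-k\ell}$, for all $\alpha,\beta\in\{i,j\}$ and all $b,b'\in\R^{k+2}$,
\begin{align}
|\ip{\pi_\alpha(\widetilde Hb)}{\pi_\beta(\widetilde Hb')}-c_{\alpha\beta}(\ip b{b'})|&\le\eta^2\qquad\text{if }|b|=|b'|=1,\label{eq:U1}\\
|\delta_\alpha^{-1/2}\widetilde H^\top\pi_\alpha(\widetilde Hb)-b|&\le3\eta|b|,\label{eq:U2}\\
|\pi_\alpha(\widetilde Hb)-\pi_\alpha(\widetilde Hb')|&\le|b-b'|+2\eta(|b|+|b'|).\label{eq:U3}
\end{align}
\end{lemma}
\begin{proof}
For fixed unit $b,b'$, the inner product in \eqref{eq:U1} has mean $c_{\alpha\beta}(\ip b{b'})$. Its gradient in $\widetilde H$ has norm at most $C\delta^{-1/2}(|\pi_\alpha(\widetilde Hb)|+|\pi_\beta(\widetilde Hb')|)$. By (F2), its centered $L^p$ norm is at most $C\sqrt{p/\delta}$ for $p\le\delta$. Take $p=Ck\ell$ and a $\delta^{-2}$-net of the unit sphere with at most $(3\delta^2)^{k+2}$ points. With probability at least $1-e^{-2k\ell}$, all deviations on the net are at most $C\sqrt{k\ell/\delta}\le C\varepsilon^{19}$.

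With probability at least $1-Cke^{-c\delta}$, every column $z$ of $\widetilde H$ satisfies $|\Pi_\alpha(\pm z)|\le2\sqrt\delta$. Then $|\widetilde H^\top x|\le C\sqrt{k\delta}\,|x|$ for $x\in\cK_\alpha$. By (F1), for unit $b,b'$,
\[
|\pi_\alpha(\widetilde Hb)|\le C\sqrt k,\qquad|\pi_\alpha(\widetilde Hb)-\pi_\alpha(\widetilde Hb')|^2\le Ck|b-b'| .
\]
Passing from the net to the sphere therefore costs at most $Ck/\delta\le C\varepsilon^{38}$. This proves \eqref{eq:U1}.

The convex function $\psi(b)=|\pi_\alpha(\widetilde Hb)|^2/2$ has gradient $\delta_\alpha^{-1/2}\widetilde H^\top\pi_\alpha(\widetilde Hb)$. By \eqref{eq:U1} and homogeneity, $|\psi(b)-|b|^2/2|\le\eta^2|b|^2/2$. For unit $b$ and $e$,
\[
\eta\ip{\nabla\psi(b)}e\le\psi(b+\eta e)-\psi(b)\le\eta\ip be+3\eta^2 ,
\]
which gives \eqref{eq:U2}. Finally, by (F1), the square of the left side of \eqref{eq:U3} is at most $\ip{\nabla\psi(b)-\nabla\psi(b')}{b-b'}$. So \eqref{eq:U3} follows from \eqref{eq:U2}.
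\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
We label by $\alpha=1$ the problem for $\cK_i$ with data $\xi$, and by $\alpha=2$ the problem for $\cK_j$ with data $\xi_t$. The symbols $\delta_\alpha,\gamma_\alpha,s_\alpha,r_\alpha,\pi_\alpha$ refer to the corresponding cone. We sometimes omit $\alpha$ when only one problem is involved. All $O(\cdot)$ terms are bounds in Euclidean norm with absolute constants. Put
\[
W=\begin{pmatrix}A\\A^*\end{pmatrix},\qquad o_1=\begin{pmatrix}1\\0\end{pmatrix},\qquad o_2=\begin{pmatrix}t\\\sqrt{1-t^2}\end{pmatrix},\qquad E_\alpha=o_\alpha\otimes I_m .
\]
The data of problem $\alpha$ are $h^{(\alpha)}=[h,h^*]o_\alpha$ and $A^{(\alpha)}=E_\alpha^\top W$. Also $E_\alpha^\top E_\beta=t_{\alpha\beta}I_m$, where $t_{\alpha\beta}=\ip{o_\alpha}{o_\beta}$.

\textbf{Step I.} We construct approximate minimizers. Let $\rho=\varepsilon^6$, $\kappa_\alpha=\sqrt{\gamma_\alpha}/(1+\rho)$ and $y_\alpha^0=0$. For $l=0,\dots,n$, do the following. First make two left queries so that $E_1y_1^l$ and $E_2y_2^l$ lie in the range of $U$, and put
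\[
X_\alpha^l=\pi_\alpha\big(s_\alpha h^{(\alpha)}+HU^\top E_\alpha y_\alpha^l\big).
\]
Then make two right queries so that $X_1^l$ and $X_2^l$ lie in the range of $V$, and put
\[
y_\alpha^{l+1}=-\kappa_\alpha m^{-1/2}E_\alpha^\top BV^\top X_\alpha^l .
\]
The queries come from Gram--Schmidt. If a vector is already in the range, we query a new direction chosen by any fixed measurable rule. Both formulas remain true when later columns are appended, so from now on $U,V,H,B$ denote the final matrices.

By Lemma~\ref{lem:query}, $\widetilde H=[h,h^*,H]$ is standard Gaussian. We have $X_\alpha^l=\pi_\alpha(\widetilde Hb_\alpha^l)$, where $b_\alpha^l=(s_\alpha o_\alpha,\,U^\top E_\alpha y_\alpha^l)$, and
\begin{equation}\label{eq:b}
\ip{b_\alpha^l}{b_\beta^l}=t_{\alpha\beta}\big(s_\alpha s_\beta+\ip{y_\alpha^l}{y_\beta^l}\big),\qquad|b_\alpha^l-b_\alpha^{l-1}|=|y_\alpha^l-y_\alpha^{l-1}| .
\end{equation}
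We work on the event of Lemma~\ref{lem:unif}, intersected with the operator norm bounds
\begin{equation}\label{eq:B}
\|m^{-1}B^\top E_\alpha E_\beta^\top B-t_{\alpha\beta}I_k\|\le\eta,\qquad\|\Omega\|\le\eta\sqrt m .
\end{equation}
By Bernstein's inequality and a net, \eqref{eq:B} fails with probability at most $e^{Ck-c\eta^2m}\le e^{-k\ell}$.

By \eqref{eq:U1} and \eqref{eq:B}, $|y^{l+1}|^2\le\gamma(1+\eta)^2(s^2+|y^l|^2)$. Since $\gamma(1+s^2)\le1-\varepsilon^2$, induction gives $|y^l|\le1$. Then \eqref{eq:U3} and \eqref{eq:B} give
\[
|y^{l+1}-y^l|\le(1-\varepsilon/3)|y^l-y^{l-1}|+C\eta ,
\]
so $|y^{n+1}-y^n|\le C\varepsilon^8$. Write $\hat y=y^n$, $\hat X=X^n$ and $\hat b=b^n$. We obtain
\begin{equation}\label{eq:fix}
\hat y_\alpha=-\kappa_\alpha m^{-1/2}E_\alpha^\top BV^\top\hat X_\alpha+O(\varepsilon^8),\qquad
\ip{\hat y_\alpha}{\hat y_\beta}=\kappa_\alpha\kappa_\beta t_{\alpha\beta}\ip{\hat X_\alpha}{\hat X_\beta}+O(\varepsilon^8).
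\end{equation}
By \eqref{eq:U1}, $|\hat X|^2=s^2+|\hat y|^2+O(\varepsilon^8)$. Hence $(1-\kappa^2)|\hat X|^2=s^2+O(\varepsilon^8)$. Since $1-\kappa^2=s^2+O(\varepsilon^6)$ and $s^2\ge\varepsilon$,
\begin{equation}\label{eq:norms}
|\hat X|^2=1+O(\varepsilon^5),\qquad|\hat y|^2=\gamma+O(\varepsilon^5),\qquad|\hat b|^2=1+O(\varepsilon^5).
\end{equation}
In particular $|\hat y|<r$.

\textbf{Step II.} We compute the overlaps. Let $Q=\ip{\hat X_1}{\hat X_2}$ and $\hat p=\ip{\hat b_1}{\hat b_2}/(|\hat b_1||\hat b_2|)$. By \eqref{eq:b}, \eqref{eq:fix} and \eqref{eq:norms},
\[
\ip{\hat y_1}{\hat y_2}=tQ+O(\varepsilon),\qquad\hat p=t^2Q+O(\varepsilon).
\]
By \eqref{eq:U1}, $Q=c_{ij}(\hat p)+O(\varepsilon)$. The number $R=R_{ij}(t^2)$ satisfies $R=c_{ij}(t^2R)$, and $c_{ij}$ is $1$-Lipschitz. Therefore $|Q-R|\le t^2|Q-R|+C\varepsilon$. This proves the overlap estimate for $\hat X_\alpha$ and $\hat y_\alpha$.

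\textbf{Step III.} We show that every minimizer is close to the approximate one. Since $\hat X$ lies in the range of $V$, \eqref{eq:query} gives
\[
A^{(\alpha)}\hat X=E^\top\big(BV^\top\hat X+UH^\top\hat X-U\Omega V^\top\hat X\big).
\]
By \eqref{eq:U2}, $\delta_\alpha^{-1/2}UH^\top\hat X=E\hat y+O(\eta)$. With \eqref{eq:B} and \eqref{eq:fix}, this yields
\begin{equation}\label{eq:K1}
\delta_\alpha^{-1/2}A^{(\alpha)}\hat X=(1-\sqrt\gamma/\kappa)\hat y+O(\varepsilon^8)=-\rho\hat y+O(\varepsilon^8).
\end{equation}
Put $v(y)=\delta_\alpha^{-1/2}(sh^{(\alpha)}+A^{(\alpha)\top}y)$. Since $E\hat y$ lies in the range of $U$, the second identity in \eqref{eq:query} gives, in the same way,
\begin{align*}
v(\hat y)&=\delta_\alpha^{-1/2}\big(\widetilde H\hat b+VB^\top E\hat y-V\Omega^\top U^\top E\hat y\big)\\
&=\delta_\alpha^{-1/2}\widetilde H\hat b-\kappa\sqrt\gamma\,\hat X+O(\varepsilon^8).
\end{align*}
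By (F1), $\delta_\alpha^{-1/2}\widetilde H\hat b=\hat X+z$, where $z$ lies in the polar cone and is orthogonal to $\hat X$. Let $\lambda=1-\kappa\sqrt\gamma=s^2+O(\varepsilon^6)$, which is positive and of order $\varepsilon$. Then
\begin{equation}\label{eq:K2}
v(\hat y)=\lambda\hat X+z+O(\varepsilon^8),\qquad\Pi v(\hat y)=\lambda\hat X+O(\varepsilon^8).
\end{equation}

Let $y$ be a minimizer and let $x=\Pi v(y)$, so that $x=s^2X$. Minimality gives $|x|^2\le\lambda^2|\hat X|^2+C\varepsilon^9$. Since $\hat X$ lies in the cone, \eqref{eq:K1} and \eqref{eq:K2} give
\[
\ip x{\hat X}\ge\ip{v(y)}{\hat X}\ge\lambda|\hat X|^2-\rho\ip{y-\hat y}{\hat y}-C\varepsilon^8 .
\]
Combining the two bounds,
\begin{equation}\label{eq:stab}
0\le|x-\lambda\hat X|^2\le2\lambda\rho\ip{y-\hat y}{\hat y}+C\varepsilon^9 .
\end{equation}
As $\lambda\rho$ is of order $\varepsilon^7$, we get $\ip{y-\hat y}{\hat y}\ge-C\varepsilon^2$. Hence, by \eqref{eq:norms},
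\[
|y-\hat y|^2\le r^2-|\hat y|^2-2\ip{y-\hat y}{\hat y}\le C\varepsilon^2 .
\]
Returning to \eqref{eq:stab}, we find $|x-\lambda\hat X|\le C\varepsilon^4$, and so $|X-\hat X|\le C\varepsilon^3$. Thus $|X|\le2$, and the estimate of Step II passes to the true minimizers.

\textbf{Step IV.} We exclude minimizers on the boundary. By \eqref{eq:norms} and \eqref{eq:K2}, $|\Pi v(\hat y)|\le s^2+C\varepsilon^6$. The min--max in (F4) is a $2$-Lipschitz function of the data, and the width of the cone is at least $\sqrt{\delta_\alpha}-1$. So, with probability at least $1-e^{-c\varepsilon^{12}\delta}$,
\[
\min_{|y|=r}|\Pi v(y)|\ge\chi(r)-\varepsilon^6,\qquad\text{where }\chi(u)=\sqrt{s^2+u^2}-u\sqrt\gamma .
\]
We have $\chi(\sqrt\gamma)=s^2$, $\chi'(\sqrt\gamma)=0$, and $\chi''\ge\varepsilon/2$ on $[\sqrt\gamma,r]$. Therefore $\chi(r)\ge s^2+\varepsilon^5/4$, and no minimizer has $|y|=r$. The excluded events have total probability at most $e^{-\ell/\varepsilon}$.
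\end{proof}

\section{Proof of Theorem~\ref{thm:T}}
\begin{proof}
Keep $\varepsilon$ and $\mathcal I$ from Appendix~\ref{app:A}, and put $\bar G_i=G_i/\sqrt{\delta_i}$. For $i\in\mathcal I$ we have $|\sqrt{\delta_i}-\sqrt\delta|\le\varepsilon\sqrt\delta$ and $\Var\bar G_i\le2$. So \eqref{eq:link} gives
\begin{equation}\label{eq:red}
\E Z\le\delta+\sqrt\delta\;\E\max_{i\in\mathcal I}\bar G_i+C\Delta .
\end{equation}
Let $\bar G_0$ and $\varsigma$ be the center and radius of the smallest ball in $L^2$ containing $\{\bar G_i\}_{i\in\mathcal I}$. The center lies in their convex hull, so it is a centered Gaussian variable. Hence $\E\max_i\bar G_i=\E\max_i(\bar G_i-\bar G_0)\le\varsigma\sqrt{2\log L}$. By the minimax theorem,
\begin{equation}\label{eq:radius}
\varsigma^2=\max_\nu\Big\{\sum_i\nu_i\E\bar G_i^2-\sum_{i,j}\nu_i\nu_j\E\bar G_i\bar G_j\Big\},
\end{equation}
where $\nu$ ranges over probability vectors on $\mathcal I$.

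Fix $\nu$, and put $v=\sum_i\nu_i\pi_i$ and $p_0=\E|v(g)|^2\le1$. Since $\cT$ is a convex cone, $v(g)\in\cT$. Thus
\[
\sum_i\nu_i\sqrt{\delta_i}=\E\ip g{v(g)}\le\E\ip{\Pi_\cT g}{v(g)}\le\sqrt{\delta_\cT\,p_0},
\]
so $p_0\ge(1-\varepsilon)\delta/\delta_\cT$. Define
\[
a(p)=\E\ip{v(g)}{v(g_p)},\qquad d(p)=\sum_i\nu_i\E\ip{(\pi_i-v)(g)}{(\pi_i-v)(g_p)} .
\]
Then $a=\sum_{i,j}\nu_i\nu_jc_{ij}$ and $a+d=\sum_i\nu_ic_{ii}$. By Hermite expansion, $a$ and $d$ are nondecreasing on $[0,1]$. Their values at $1$ are $p_0$ and $1-p_0$.

In \eqref{eq:radius}, evaluate the first sum by \eqref{eq:Sigma2} at its maximizer $p=1$. Bound every term of the double sum from below by choosing $p=p_0$. The expression in braces is then at most
\[
4\int_0^1d+4\int_{p_0}^1a-2+2p_0^2\le4(1-p_0)+4p_0(1-p_0)-2+2p_0^2=2(1-p_0^2).
\]
Therefore $\varsigma^2\le2(1-\delta^2/\delta_\cT^2)+4\varepsilon$, and \eqref{eq:red} gives the first claim. The second follows from Theorem~\ref{thm:main}(ii).
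\end{proof}

\section{Proof of Theorem~\ref{thm:all}}
\begin{proof}
Gordon's theorem, in the form of \cite[Cor.~3.3]{CRPW}, says that a closed cone of width at most $w\le\mu_M$ meets $\Null(A_M)$ nontrivially with probability at most $\exp(-(\mu_M-w)^2/2)$. So it suffices to show that $\E\max_i|\Pi_ig|\le w$. This is clear if $\sqrt{\delta_\cT}\le\sqrt\delta+5$. Otherwise put
\[
\lambda=\frac{\sqrt\delta+2}{\sqrt{\delta_\cT}-3}\in(0,1),\qquad\phi_i(g)=\big(|\Pi_ig|-\lambda|\Pi_\cT g|\big)_+ .
\]
Where $\phi_i>0$, its gradient is $x_i-\lambda x_\cT$, where $x_i$ and $x_\cT$ are the unit vectors along the two projections. Since $x_i\in\cT$, we have
\[
\ip{x_i}{\Pi_\cT g}\ge\ip{x_i}g=|\Pi_ig|>\lambda|\Pi_\cT g| .
\]
So $|x_i-\lambda x_\cT|^2\le1-\lambda^2$, and $\phi_i$ is $\sqrt{1-\lambda^2}$-Lipschitz.

By Gaussian concentration, each of the events $|\Pi_ig|>\sqrt\delta+2$ and $|\Pi_\cT g|<\sqrt{\delta_\cT}-3$ has probability at most $e^{-2}$. Hence $\Pr(\phi_i=0)\ge1/2$. By Gaussian isoperimetry, $\phi_i$ is stochastically dominated by the positive part of an $N(0,1-\lambda^2)$ variable. Thus $\E e^{u\phi_i}\le2e^{u^2(1-\lambda^2)/2}$ for $u>0$, and
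\[
\E\max_i|\Pi_ig|\le\lambda\sqrt{\delta_\cT}+\E\max_i\phi_i\le\sqrt\delta+5+\sqrt{2(1-\lambda^2)\log2L}.
\]
Since $\lambda^2\ge\delta/\delta_\cT$, the right side is at most $w$.
\end{proof}

\end{document}
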